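# Compressibility and the Limits of Linear Convergence Rates for Convex Tikhonov Regularisation in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

For many sparsity promoting functionals, a range condition and injectivity of the operator imply that the error of Tikhonov regularisation is linear in the noise level $\delta$. We determine how large the unit ball of such a functional can be. Let $B$ be a closed, bounded, convex and symmetric subset of a separable Hilbert space. If $B$ has a countable weakly compact $\eta$-net for every $\eta>0$, the implication holds for suitable positively homogeneous functionals whose unit balls contain $B$ and are arbitrarily close to it in the Hausdorff distance. Otherwise, for every convex lower semi-continuous functional bounded above on $B$ and every rate $\varphi(\delta)=o(\sqrt\delta)$, there is an injective compact operator for which no reconstruction method attains that rate at all solutions satisfying the range condition. The unit ball of the nuclear norm is of the second kind. The continuous total variation on $L^2(\mathbb R^2)$ is of the first kind, and changing it by a factor of at most $1+\varepsilon$ yields linear rates measured in the total variation itself.

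## 1 Introduction

Consider an ill-posed linear equation $Ax=y$ on a separable Hilbert space $X$, with solution $x^\dagger$ and data satisfying $\|y^\delta-y\|\le\delta$. Tikhonov regularisation approximates $x^\dagger$ by a minimiser $x_\alpha^\delta$ of

$$\|Ax-y^\delta\|^2+\alpha\mathcal R(x). \tag{1}$$

Error estimates usually start from the *range condition*

$$\partial\mathcal R(x^\dagger)\cap\operatorname{Ran}A^*\neq\emptyset. \tag{2}$$

For the squared norm, (2) gives an error $O(\sqrt\delta)$, and the exponent is in general optimal (see [5]). For the $\ell^1$-norm, it gives $O(\delta)$ once $A$ is injective on a certain finite dimensional space (see [12, 13]). Grasmair [11] traced the linear rate to a geometric property of $\partial\mathcal R(0)$. He obtained $\mathcal R(x_\alpha^\delta-x^\dagger)=O(\delta)$ for joint sparsity, group sparsity and discrete total variation, and indicated that his approach does not reach the continuous total variation.

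Later work covers frames [15] and decomposable norms [7], and removes the range condition for $\ell^1$-regularisation with injective operators [9]. In finite dimensions, linear rates have been related to sharp minima [6] and characterised by a tangent cone condition [20] (see also [21]). Converse results in infinite dimensions can be found in [8, 18]. All these results analyse a given functional. They leave open which functionals could be made to converge linearly by a modification, and what can be guaranteed for the others.

We answer this question for convex, lower semi-continuous, even and positively homogeneous functionals with a bounded unit ball $B$. Call $B$ *compressible* if it has a countable weakly compact $\eta$-net for every $\eta>0$.

- If $B$ is compressible, then after an arbitrarily small enlargement of $B$ in the Hausdorff distance, the geometric hypothesis of [11] holds at every sub-gradient. If in addition $B$ is compact, or solid with respect to an orthonormal basis, the functional need only be changed by a factor $1+\varepsilon$. The same is true of the total variation on $L^2(\mathbb R^2)$.
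- If $B$ is not compressible, then for no convex lower semi-continuous functional bounded above on $B$ do (2) and injectivity guarantee a fixed rate $o(\sqrt\delta)$. This holds even if (1) is replaced by an arbitrary reconstruction method. The operator that shows this is constructed from the functional and the rate.

The second statement is the main contribution. It assumes neither smoothness nor homogeneity of the functional, and its exponent $1/2$ is sharp.

The closest precedents are in renorming theory. The hypothesis of [11] is a relative of local dependence of a norm on finitely many coordinates, a property that forces an infinite dimensional Banach space to contain $c_0$ (see [22]). Our construction adapts the device of weights decreasing to one from that theory (see [4, 10, 14]), and [3] builds norms of this type on dense operator ranges in $\ell^p$. The classical obstructions use completeness, whereas $X$ is typically incomplete in the norm dual to $\mathcal R$. We are not aware of an earlier necessary and sufficient condition in this situation.

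Sections 2 and 3 introduce flat functionals and compressible sets. Section 4 contains the construction and Section 5 the lower bound (Theorem 5.5). They are combined in Section 6 (Theorem 6.1). Sections 7 and 8 treat group sparsity with infinite groups and the continuous total variation.

## 2 Flat Functionals

Throughout, $X$ is a real, separable, infinite dimensional Hilbert space with closed unit ball $U$. Operators $A$ are bounded and linear, with values in a Banach space $Y$. For a non-empty bounded set $B\subset X$, let $\Gamma(B)$ be the closed convex hull of $B\cup(-B)$, and put

$$p_B(\xi):=\sup_{x\in B}|\langle\xi,x\rangle| .$$

For a second such set $K$ and $\eta\ge0$, the separation theorem gives

$$p_B\le p_K+\eta\|\cdot\|\quad\Longleftrightarrow\quad B\subset\Gamma(K)+\eta U. \tag{3}$$

**Definition 2.1.** A *gauge* is a convex, lower semi-continuous, even and positively homogeneous functional $\mathcal R\colon X\to[0,+\infty]$ with $\mathcal R(0)=0$ whose unit ball $B=\{\mathcal R\le1\}$ is bounded. ■

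Every non-empty, closed, bounded, convex and symmetric set is the unit ball of exactly one gauge. A gauge dominates a multiple of the norm, so (1) has minimisers. We have $\partial\mathcal R(0)=\{p_B\le1\}$, and $\partial\mathcal R(x)$ consists of those $\xi\in\partial\mathcal R(0)$ for which $\langle\xi,x\rangle=\mathcal R(x)$.

**Definition 2.2.** An element $\xi\in\partial\mathcal R(0)$ is *flat* if there are a finite dimensional subspace $V\subset\operatorname{Dom}\mathcal R$, called a *carrier* of $\xi$, and $c>0$ such that

$$\xi+c\,\bigl(\partial\mathcal R(0)\cap V^\perp\bigr)\subset\partial\mathcal R(0). \tag{4}$$

The gauge $\mathcal R$ is *flat* if every element of $\partial\mathcal R(0)$ is flat. ■

Inclusion (4) is condition (7) of [11] for a subspace. Case 1 below is the corresponding instance of [11, Thm. 2.6], and case 2 follows the idea of [9]. We include the short proof.

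**Proposition 2.3.** *Let $\mathcal R$ be a gauge, and let $\xi\in\partial\mathcal R(x^\dagger)$ be flat with carrier $V$. Then $x^\dagger\in V$. Suppose in addition that*

1. *$\xi\in\operatorname{Ran}A^*$ and $A$ is injective on $V$, or*
2. *$A$ is injective.*

*Then $\mathcal R(x_\alpha^\delta-x^\dagger)=O(\delta)$ for $\alpha\sim\delta$.*

*Proof.* Put $D(x):=\mathcal R(x)-\langle\xi,x\rangle$. By (4), we have $c\langle\zeta,x\rangle\le D(x)$ for all $\zeta\in\partial\mathcal R(0)\cap V^\perp$. This set is the polar of the closed convex set $B+V$. Hence $x\in tB+V$ for every $t>D(x)/c$. As $D(x^\dagger)=0$ and $B$ is bounded, it follows that $x^\dagger\in V$.

In case 1, there is $C_1$ with $\mathcal R(v)\le C_1\|Av\|$ on $V$. For $v\in V$ we get

$$\mathcal R(x-x^\dagger)\le\mathcal R(x-v)+C_1\|A\|\|x-v\|+C_1\|A(x-x^\dagger)\|.$$

Taking the infimum over $v$ gives

$$\mathcal R(x-x^\dagger)\le C_2D(x)+C_1\|A(x-x^\dagger)\|.$$

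Write $\xi=A^*w$. Comparing the values of (1) at $x_\alpha^\delta$ and $x^\dagger$, as in [2], we obtain

$$\|Ax_\alpha^\delta-y^\delta\|^2+\alpha D(x_\alpha^\delta)\le\delta^2+\alpha\|w\|\bigl(\|Ax_\alpha^\delta-y^\delta\|+\delta\bigr).$$

For $\alpha\sim\delta$ this implies

$$D(x_\alpha^\delta)=O(\delta),\qquad\|A(x_\alpha^\delta-x^\dagger)\|=O(\delta), \tag{5}$$

and the rate follows.

In case 2, the subspace $\operatorname{Ran}A^*$ is dense in $X$. It therefore meets the closed affine space $\xi+V^\perp$, which has finite codimension, in a dense subset. Choose $\xi'$ in this intersection with $p_B(\xi'-\xi)\le c/2$. Then $\xi'\in\partial\mathcal R(x^\dagger)$, and $\xi'$ satisfies (4) with the constant $c/2$. Thus case 1 applies. □

## 3 Compressible Sets

Let $\mathcal K$ be the family of non-empty, at most countable, weakly compact subsets of $X$. A typical member is an orthonormal basis together with the origin. The family is closed under finite unions, finite sums and scalar multiples. The weak topology is metrisable on bounded sets, so weak compactness can be checked with sequences.

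**Definition 3.1.** A non-empty bounded set $B\subset X$ is *compressible* if for every $\eta>0$ there is $K\in\mathcal K$ with $B\subset K+\eta U$. ■

**Lemma 3.2.** *A non-empty bounded set $B$ is compressible if and only if for every $\eta>0$ there is $K\in\mathcal K$ with $p_B\le p_K+\eta\|\cdot\|$. In particular, $\Gamma(B)$ is compressible whenever $B$ is.*

*Proof.* By (3), it suffices to show that $\Gamma(K)$ is compressible for $K\in\mathcal K$. We use Maurey's sampling argument [23]. Let $K\subset MU$, and let $K_m\in\mathcal K$ be the set of averages of $m$ elements of $K\cup(-K)$, with repetitions allowed.

A convex combination $x$ of elements of $K\cup(-K)$ is the mean of a random variable with values in that set. The average of $m$ independent copies has mean square distance at most $M^2/m$ from $x$. Hence $x$ lies in the closed set $K_m+Mm^{-1/2}U$, which therefore contains $\Gamma(K)$. □

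The next result explains the terminology. Let $(e_n)_{n\ge1}$ be any orthonormal basis, and write $x_n=\langle x,e_n\rangle$. Let $P_F$ be the projection onto the coordinates in $F\subset\mathbb N$, and put $P_m:=P_{\{1,\dots,m\}}$, $P_0:=0$ and $P_\infty:=\operatorname{Id}$.

A family of finite subsets of $\mathbb N$ is *compact* if it is closed in $\{0,1\}^{\mathbb N}$. The sets with at most $n$ elements form an example. A set $B$ is *solid* if $x\in B$ and $|x_n'|\le|x_n|$ for all $n$ imply $x'\in B$.

**Lemma 3.3.** *A non-empty bounded set $B$ is compressible if and only if for every $\eta>0$ there is a compact family $\mathcal F$ such that each $x\in B$ satisfies $\|x-P_Fx\|\le\eta$ for some $F\in\mathcal F$. If $B$ is compressible, solid and weakly closed, the sets $K$ in Definition 3.1 can be chosen inside $B$.*

*Proof.* Let $\mathcal F$ be given, and let $B\subset MU$. Let $K$ consist of all $x\in MU$ that are supported in a member of $\mathcal F$ and satisfy $x_n\in\eta2^{-n}\mathbb Z$ for all $n$. This set is countable, and it is weakly closed because $\mathcal F$ is compact. Rounding the coordinates of $P_Fx$ towards zero shows that $B\subset K+2\eta U$. If $B$ is solid and weakly closed, $K$ may be replaced by $K\cap B$.

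For the converse, it is enough to find $\mathcal F$ when $B=K\in\mathcal K$. In the weak topology, $K$ is a countable compact metric space, and we use induction on its Cantor–Bendixson rank. After splitting $K$ into finitely many clopen parts, we may assume that its last non-empty derived set is a single point $k_0$.

Choose clopen neighbourhoods $K=O_0\supset O_1\supset\cdots$ of $k_0$ with intersection $\{k_0\}$, such that $\|P_m(k-k_0)\|\le\eta/3$ for $k\in O_m$. Each set $O_m\setminus O_{m+1}$ is empty or has smaller rank, and so admits a compact family $\mathcal F_m$ for the accuracy $\eta/3$. Take a finite set $F_0$ with $\|k_0-P_{F_0}k_0\|\le\eta/3$. The family

$$\mathcal F:=\{F_0\}\cup\bigl\{F_0\cup(F\setminus\{1,\dots,m\}):m\ge0,\ F\in\mathcal F_m\bigr\}$$

is compact. For $k\in O_m\setminus O_{m+1}$, a suitable member leaves an error of at most $2\eta/3$ in the first $m$ coordinates and at most $\eta/3$ in the others. □

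**Lemma 3.4.** *If $p_B\ge c\|\cdot\|$ on an infinite dimensional closed subspace $Z$ for some $c>0$, then $B$ is not compressible.*

*Proof.* Otherwise there is $K=\{k_1,k_2,\dots\}\in\mathcal K$ with $p_K\ge(c/2)\|\cdot\|$ on $Z$. Put $q(h):=\sup_n(1+1/n)|\langle k_n,h\rangle|$. The set $\{h\in Z:q(h)\le1\}$ is convex and weakly compact, so it has an extreme point $h$.

The supremum defining $p_K(h)$ is attained, and hence $p_K(h)<1$. Choose $N$ with $(1+1/N)p_K(h)<1$. Every sufficiently small $g\in Z$ orthogonal to $k_1,\dots,k_N$ then satisfies $q(h\pm g)\le1$. This contradicts the extremality of $h$. □

**Remark 3.5.** Compact sets are compressible. So are the unit balls of $\ell^q\subset\ell^2$ for $1\le q<2$, by Lemma 3.3 and best $n$-term approximation.

The unit ball of the nuclear norm in the space of Hilbert–Schmidt operators on $\ell^2$ is not compressible: apply Lemma 3.4 to the matrices supported in the first row. Neither is the unit ball of $L^\infty(0,1)$ in $L^2(0,1)$. There $p_B$ is the $L^1$-norm, and Khintchine's inequality applies on the closed span of the Rademacher functions. ■

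## 4 Construction of Flat Functionals

**Proposition 4.1.** *Let $\mathcal R$ be a gauge with unit ball $B$, and let $W\subset\operatorname{Dom}\mathcal R$ be a linear subspace of at most countable dimension. Suppose that for every $\eta>0$ there is $K\in\mathcal K$ with*

$$K\subset B\cap W\qquad\text{and}\qquad p_B\le p_K+\eta\|\cdot\|. \tag{6}$$

*Then for every $\varepsilon>0$ there is a flat gauge $\tilde{\mathcal R}$ with $\tilde{\mathcal R}\le\mathcal R\le(1+\varepsilon)\tilde{\mathcal R}$ such that $\partial\tilde{\mathcal R}(x)\ne\emptyset$ exactly for $x\in W$.*

*Proof.* Put $s_0:=\sqrt{1+\varepsilon}$. We enlarge $B$ twice, each time by a factor of at most $s_0$.

*First enlargement.* For $j\ge1$, let $K_j$ satisfy (6) with $\eta=4^{-j}$, and put

$$t_j:=1+(s_0-1)2^{-j},\qquad B':=\Gamma\Bigl(B\cup\bigcup_jt_jK_j\Bigr).$$

Then $B\subset B'\subset s_0B$. We claim that every $\xi\in X$ attains its maximum over $B'$ at a point of $W$.

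If $p_B(\xi)=0$, the origin is such a point. Otherwise, for all large $j$,

$$t_jp_{K_j}(\xi)\ge p_B(\xi)+(s_0-1)2^{-j}p_B(\xi)-s_04^{-j}\|\xi\|>p_B(\xi).$$

On the other hand, $\limsup_jt_jp_{K_j}(\xi)\le p_B(\xi)$. Thus $p_{B'}(\xi)=t_jp_{K_j}(\xi)$ for some $j$, and the claim follows from the weak compactness of $K_j$.

*Second enlargement.* Write $W$ as the union of finite dimensional spaces $W_1\subset W_2\subset\cdots$, and choose $s_0>s_1>s_2>\cdots$ with limit $1$. As $\eta\downarrow0$, the compact sets $(s_nB'+\eta U)\cap W_n$ decrease to $s_nB'\cap W_n$. This set lies in the interior of $s_{n-1}B'\cap W_n$ relative to $W_n$. Hence there is $\eta_n>0$ with

$$Q_n:=(s_nB'+\eta_nU)\cap W_n\subset s_{n-1}B'.$$

Let $\tilde{\mathcal R}$ be the gauge with unit ball $\tilde B:=\Gamma(B'\cup\bigcup_nQ_n)$. Then $B\subset\tilde B\subset(1+\varepsilon)B$.

*Flatness.* Let $\xi\in\partial\tilde{\mathcal R}(0)$. It attains its maximum over $B'$ at a point $b$ of some $W_m$. Since $s_mb\in Q_m$, we get $p_{B'}(\xi)\le1/s_m<1$. Choose $n$ and $c>0$ with $s_n(p_{B'}(\xi)+c)\le1$, and let $\zeta\in\partial\tilde{\mathcal R}(0)\cap W_n^\perp$.

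The functional $\xi+c\zeta$ agrees with $\xi$ on $Q_1,\dots,Q_n$. Its modulus is at most $1$ on $s_nB'$, which contains $B'$ and all remaining sets $Q_i$. So $\xi+c\zeta\in\partial\tilde{\mathcal R}(0)$, and $W_n$ is a carrier of $\xi$. By Proposition 2.3, sub-gradients can exist only at points of $W$.

*Existence of sub-gradients.* The origin has the sub-gradient $0$, so it remains to consider $x\in W_n$ with $\tilde{\mathcal R}(x)=1$. The convex hull $C$ of $Q_1,\dots,Q_n$ and $s_nB'+\eta_nU$ is a weakly compact symmetric neighbourhood of the origin, and it contains $\tilde B$.

Suppose that a convex combination of one point from each of these sets lies in $W_n$. If the point from $s_nB'+\eta_nU$ has positive weight, it lies in $W_n$ too, and hence in $Q_n$. Therefore $C\cap W_n\subset\tilde B$, and $x$ is a boundary point of $C$. A supporting functional $\xi$ with $\langle\xi,x\rangle=p_C(\xi)=1$ belongs to $\partial\tilde{\mathcal R}(x)$. □

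**Corollary 4.2.** *Let $B$ be the unit ball of a gauge. If $B$ is compressible, then for every $\varepsilon>0$ there is a flat gauge whose unit ball lies between $B$ and $B+\varepsilon U$.*

*Proof.* For $j\ge1$, put $\eta_j:=2^{-j}\varepsilon$ and choose $K_j\in\mathcal K$ with $B\subset K_j+\eta_jU$. After intersecting $K_j$ with the weakly closed set $B+\eta_jU$, we may assume that it is contained in that set.

Then $\hat B:=\Gamma(B\cup\bigcup_jK_j)$ lies in $B+(\varepsilon/2)U$, and

$$p_{\hat B}\le p_{K_1\cup\dots\cup K_j}+2\eta_j\|\cdot\|.$$

Apply Proposition 4.1 to the gauge of $\hat B$, with $W=\operatorname{span}\bigcup_jK_j$ and a factor sufficiently close to $1$. □

## 5 A Lower Bound for Convex Functionals

In this section, $B$ is a non-empty bounded set that is not compressible. The functional $\mathcal J\colon X\to(-\infty,+\infty]$ is convex, lower semi-continuous and bounded above on $B$. Define

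$$f(z):=\sup_{x\in X}\Bigl(\langle z,x\rangle-\mathcal J(x)-\tfrac12\|x\|^2\Bigr).$$

By Moreau's results [19], $f$ is convex and differentiable, and its gradient $G$ is the proximal mapping of $\mathcal J$. Both $G$ and $\operatorname{Id}-G$ are non-expansive, and

$$z-G(z)\in\partial\mathcal J(G(z)). \tag{7}$$

In particular, $f$ is Lipschitz continuous on bounded sets.

We measure the growth of $f$ in directions that are small on a prescribed member of $\mathcal K$. For $z\in X$ and $r>0$, put

$$\Delta(z,r):=\inf_{K\in\mathcal K}\ \sup\bigl\{f(z+h)-f(z):\|h\|\le r,\ p_K(h)\le1\bigr\}\ge0.$$

This resembles the modulus of asymptotic smoothness (see [16]), with countable weakly compact sets of functionals in place of finite ones. As $G$ is non-expansive,

$$z\mapsto f(z+h)-f(z)\ \ (\|h\|\le r)\quad\text{and}\quad z\mapsto\Delta(z,r)\quad\text{are $r$-Lipschitz.} \tag{8}$$

We shall show that $\Delta$ is positive somewhere, and that a quadratic lower bound for $\Delta$ at one point reappears at two new points on every much smaller scale. Iteration produces a Cantor set on which $\mathcal J$ behaves like a quadratic functional.

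**Lemma 5.1.** *There is $r>0$ with $\Delta(0,r)>0$.*

*Proof.* Let $M>0$ be an upper bound for $f(0)+1+\mathcal J+\frac12\|\cdot\|^2$ on $B$. If $\Delta(0,r)=0$, there is $K\in\mathcal K$ such that $f(h)\le f(0)+1$ whenever $\|h\|\le r$ and $p_K(h)\le1$. For these $h$, the definition of $f$, applied to $\pm h$, gives $p_B(h)\le M$. By homogeneity,

$$p_B\le p_{MK}+(M/r)\|\cdot\|.$$

If this held for every $r$, then $B$ would be compressible by Lemma 3.2. □

We shall have to merge infinitely many members of $\mathcal K$ into one. The next lemma provides the common bound needed for this.

**Lemma 5.2.** *For $K\in\mathcal K$ and $r,\gamma>0$ there is $K'\in\mathcal K$ with $K'\subset2U$ and the following property. If $\|h\|\le r$ and $p_{K'}(h)\le\gamma$, then there is $\tilde h$ with $\|\tilde h\|\le r$, $p_K(\tilde h)\le1$ and $\|h-\tilde h\|\le2\gamma$.*

*Proof.* Put $\eta:=\min\{1,\gamma/r\}$. Lemma 3.2 gives $K''\in\mathcal K$ with $r\Gamma(K)\subset K''+\eta U$. Let $K':=K''\cap2U$.

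Let $\tilde h$ be the metric projection of $h$ onto $C:=\{p_K\le1\}$. Since $0\in C$, we have $\|\tilde h\|\le r$. Suppose that $h\ne\tilde h$, and put $u:=(h-\tilde h)/\|h-\tilde h\|$. The supremum of $\langle u,\cdot\rangle$ over $C$ equals $\langle u,\tilde h\rangle$ and lies in $[0,r]$. By the bipolar theorem, $u\in r\Gamma(K)$. Thus $u$ is within distance $\eta$ of a point of $K''$, and this point lies in $2U$. Consequently

$$\|h-\tilde h\|\le\langle u,h\rangle\le p_{K'}(h)+\eta r\le2\gamma.\qquad\square$$

**Lemma 5.3.** *Let $z\in X$, $0<\rho\le r$ and $\theta>0$. There is $K\in\mathcal K$ such that*

$$f(z+P_nh)-f(z+P_mh)\le\Delta(z+P_mh,\rho)+\theta$$

*whenever $\|h\|\le r$, $p_K(h)\le1$, $0\le m<n\le\infty$ and $\|(P_n-P_m)h\|\le\rho$.*

*Proof.* Let $L$ be a Lipschitz constant of $f$ on $z+2rU$, and put $\gamma:=\theta/(1+2L+2\rho)$. For each integer $m\ge0$, choose a finite $\gamma$-net $N_m$ in the compact set $P_m(rU)$.

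We apply the definition of $\Delta$ and Lemma 5.2 at each point $z+g$ with $g\in N_m$, and take the union of the resulting sets. This gives $K_m\in\mathcal K$ with $K_m\subset2U$ such that

$$f(z+g+h')-f(z+g)\le\Delta(z+g,\rho)+(1+2L)\gamma \tag{9}$$

whenever $g\in N_m$, $\|h'\|\le\rho$ and $p_{K_m}(h')\le\gamma$. Define

$$K_m^*:=\{(P_n-P_m)x:x\in K_m,\ m\le n\le\infty\},\qquad K^*:=\bigcup_{m\ge0}K_m^*.$$

The set $K_m^*$ is a weakly continuous image of the countable compact space $K_m\times\{m,m+1,\dots,\infty\}$, so it belongs to $\mathcal K$. Moreover, $0\in K_m^*\subset2U\cap\operatorname{Ker}P_m$. A sequence in $K^*$ therefore has either a subsequence in a single $K_m^*$ or a weakly null subsequence. Hence $K:=\gamma^{-1}K^*$ belongs to $\mathcal K$.

Let $h$, $m$ and $n$ be as in the statement, and put $h':=(P_n-P_m)h$. Then $p_{K_m}(h')\le p_{K^*}(h)\le\gamma$. Apply (9) with a point $g\in N_m$ satisfying $\|g-P_mh\|\le\gamma$. By (8), replacing $g$ with $P_mh$ changes each side by at most $\rho\gamma$. This gives the asserted inequality. □

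**Lemma 5.4.** *Suppose that $\Delta(z,r)>\kappa r^2$ with $\kappa>0$. Then the following holds for all sufficiently small $\rho>0$. For every bounded operator $T$ of finite rank on $X$ and every $\gamma>0$, there are $z_0,z_1\in z+rU$ with*

$$\Delta(z_i,\rho)>\frac{\kappa\rho^2}{20}\quad(i=0,1),\qquad\|G(z_0)-G(z_1)\|\ge\frac{\kappa r}8,\qquad\|T(G(z_0)-G(z_1))\|\le\gamma.$$

*Proof.* Put $a:=\kappa r^2/4$, and let $L>0$ be a Lipschitz constant of $f$ on $z+rU$. Let $\rho\le\min\{r,a/L\}$ and $N:=5r^2/\rho^2$, so that $a/N=\kappa\rho^2/20$. We first construct a weakly null sequence $(g_i)\subset rU$ with

$$f(z+g_i)-f(z)\ge a,\qquad\Delta(z+g_i,\rho)>a/N. \tag{10}$$

Take $K$ from Lemma 5.3 with $\theta=a/N$, and fix $i\ge1$. The union of $K$ with $\{0\}$, $\{2e_n/\rho:n\ge1\}$ and $\{ie_1,\dots,ie_i\}$ belongs to $\mathcal K$. Since $\Delta(z,r)>4a$, there is $h\in rU$ with

$$f(z+h)-f(z)>4a,\qquad p_K(h)\le1,\qquad\sup_n|h_n|\le\rho/2,\qquad\max_{n\le i}|h_n|\le1/i.$$

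We cut $h$ into consecutive blocks. Starting from $n_0:=0$, let $n_{j+1}$ be the least integer $n>n_j$ with $\|(P_n-P_{n_j})h\|\ge\rho/2$. If there is none, put $n_{j+1}:=\infty$ and stop. Every block has norm at most $\rho$. By orthogonality, the number $q$ of blocks is at most $4r^2/\rho^2+1\le N$.

The numbers $f_j:=f(z+P_{n_j}h)-f(z)$ satisfy $f_0=0$, $f_q>4a$ and $|f_{j+1}-f_j|\le a$. Let $l$ be the last index with $f_l<a$. Then $f_{l+1}<2a$, so some $j$ with $l<j<q$ satisfies $f_{j+1}-f_j>2a/N$. For this $j$ we also have $f_j\ge a$.

By Lemma 5.3, the element $g_i:=P_{n_j}h$ satisfies (10). Its first $i$ coordinates have modulus at most $1/i$, so $g_i\rightharpoonup0$.

After passing to a subsequence, we may assume that $TG(z+g_i)$ converges. Fix $i$ such that $\|T(G(z+g_k)-G(z+g_i))\|\le\gamma$ for all $k>i$. Then choose $k>i$ with $\langle G(z+g_i),g_k\rangle\le a/2$. Convexity and (10) give $\langle G(z+g_k),g_k\rangle\ge a$. Therefore

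$$\|G(z+g_k)-G(z+g_i)\|\ge\frac a{2r}=\frac{\kappa r}8,$$

and we take $z_0:=z+g_i$ and $z_1:=z+g_k$. □

A *reconstruction method* for $A$ is any family $\mathcal M$ of mappings $\mathcal M_\delta\colon Y\to X$, $\delta>0$. Its error at $x^\dagger$ is

$$\operatorname{err}(\mathcal M,x^\dagger,\delta):=\sup\bigl\{\|\mathcal M_\delta(y^\delta)-x^\dagger\|:\|y^\delta-Ax^\dagger\|\le\delta\bigr\}.$$

This includes Tikhonov regularisation with any a priori or a posteriori parameter choice.

**Theorem 5.5.** *Let $\mathcal J\colon X\to(-\infty,+\infty]$ be convex, lower semi-continuous and bounded above on a non-empty bounded set that is not compressible. Let $\varphi\colon(0,\infty)\to(0,\infty)$ satisfy $\varphi(\delta)=o(\sqrt\delta)$ as $\delta\to0$. Then there is an injective Hilbert–Schmidt operator $A\colon X\to\ell^2$ with the following property. For every reconstruction method $\mathcal M$ there is $x^\dagger\in X$ such that*

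$$\partial\mathcal J(x^\dagger)\cap\operatorname{Ran}A^*\ne\emptyset\qquad\text{and}\qquad\limsup_{\delta\to0}\frac{\operatorname{err}(\mathcal M,x^\dagger,\delta)}{\varphi(\delta)}=+\infty.$$

*Proof.* Let $S$ be the set of finite binary words, and let $|s|$ denote the length of $s\in S$. We shall choose points $z_s$ and radii $r_k>0$. In terms of these, put $x_s:=G(z_s)$ and $\xi_s:=z_s-x_s$, and define

$$v_\emptyset:=\xi_\emptyset,\qquad v_{si}:=2^{|s|+1}(\xi_{si}-\xi_s)\quad(i=0,1).$$

The operator will be

$$Ax:=\Bigl((\langle v_s,x\rangle)_{s\in S},\ (r_n\langle e_n,x\rangle)_{n\ge1}\Bigr)\in\ell^2(S)\oplus\ell^2(\mathbb N).$$

Let $A_k$ be the finite rank operator that retains only the components with $|s|\le k$ and $n\le k$. It depends only on the choices made up to level $k$.

*Choice of the points.* Put $z_\emptyset:=0$. By Lemma 5.1, there are $r_0,\kappa_0>0$ with $\Delta(0,r_0)>\kappa_0r_0^2$. Set

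$$\kappa_k:=20^{-k}\kappa_0,\qquad\delta_k:=12\cdot3^kr_k^2,\qquad M:=\|\xi_\emptyset\|+5r_0.$$

Suppose that the levels up to $k$ have been constructed, with $\Delta(z_s,r_k)>\kappa_kr_k^2$ for $|s|=k$. Choose $r_{k+1}$ so small that Lemma 5.4 applies with $\rho=r_{k+1}$ at these $2^k$ points, and that

$$r_{k+1}\le\min\Bigl\{\frac{r_k}4,\frac{r_k^2}{2M},\frac{\kappa_kr_k}{64}\Bigr\},\qquad(k+1)\varphi(\delta_{k+1})\le\frac{\kappa_{k+1}r_{k+1}}{32}. \tag{11}$$

The last inequality can be achieved because $\varphi(\delta)=o(\sqrt\delta)$. Lemma 5.4, with $T=A_k$ and $\gamma=r_k^2$, yields $z_{s0},z_{s1}\in z_s+r_kU$ such that $\Delta(z_{si},r_{k+1})>\kappa_{k+1}r_{k+1}^2$ and

$$\|x_{s0}-x_{s1}\|\ge\kappa_kr_k/8,\qquad\|A_k(x_{s0}-x_{s1})\|\le r_k^2. \tag{12}$$

This completes the induction. Note that $\delta_k\to0$.

*The operator.* As $\operatorname{Id}-G$ is non-expansive, $\|v_{si}\|\le2^{j+1}r_j$ for $|s|=j$. Using $r_{j+1}\le r_j/4$, we obtain

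$$\|A-A_k\|_{\mathrm{HS}}^2\le\sum_{j\ge k}\bigl(8^{j+1}r_j^2+r_{j+1}^2\bigr)\le9\sum_{j\ge k}8^jr_j^2\le18\cdot8^kr_k^2.$$

Thus $A$ is a Hilbert–Schmidt operator with

$$\|A-A_k\|\le5\cdot3^kr_k,\qquad\|A\|\le M. \tag{13}$$

Its second component shows that it is injective.

*The range condition.* For $\omega\in\{0,1\}^{\mathbb N}$, let $\omega|k$ be its initial word of length $k$. The points $z_{\omega|k}$ converge to some $z_\omega$. Put $x_\omega:=G(z_\omega)$. By (7),

$$\partial\mathcal J(x_\omega)\ni z_\omega-x_\omega=\lim_k\xi_{\omega|k}=\sum_{k\ge0}2^{-k}v_{\omega|k}=A^*w_\omega,$$

where $w_\omega$ has the entry $2^{-k}$ at $\omega|k$ and vanishes elsewhere. So every $x_\omega$ satisfies the range condition.

*The error.* Suppose that $\omega$ begins with $si$, where $|s|=k$. Since $G$ is non-expansive, $\|x_\omega-x_{si}\|\le2r_{k+1}$ and $\|x_{s0}-x_{s1}\|\le2r_k$. By (11)–(13),

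$$\|Ax_\omega-Ax_{s0}\|\le2Mr_{k+1}+\|A(x_{s0}-x_{s1})\|\le r_k^2+r_k^2+10\cdot3^kr_k^2\le\delta_k. \tag{14}$$

Given $\mathcal M$, we choose $\omega$ one letter at a time. If $s=\omega|k$ is known, (12) allows us to pick the next letter $i$ such that

$$\|\mathcal M_{\delta_k}(Ax_{s0})-x_{si}\|\ge\kappa_kr_k/16.$$

For the resulting $\omega$, (14) and (11) give

$$\operatorname{err}(\mathcal M,x_\omega,\delta_k)\ge\frac{\kappa_kr_k}{16}-2r_{k+1}\ge\frac{\kappa_kr_k}{32}\ge k\,\varphi(\delta_k)$$

for all $k\ge1$. Hence $x^\dagger:=x_\omega$ has the required properties. □

**Remark 5.6.** The exponent $1/2$ is sharp. For any gauge $\mathcal R$ and $\theta>0$, the gauge $\hat{\mathcal R}:=(\mathcal R^2+\theta\|\cdot\|^2)^{1/2}$ differs from $\mathcal R$ by a factor that tends to $1$ as $\theta\to0$. Let $\xi\in\partial\hat{\mathcal R}(x^\dagger)\cap\operatorname{Ran}A^*$ and $D(x):=\hat{\mathcal R}(x)-\langle\xi,x\rangle$. Strong convexity of $\frac12\hat{\mathcal R}^2$ gives

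$$\tfrac\theta2\|x-x^\dagger\|^2\le\tfrac12\bigl(D(x)+\langle\xi,x-x^\dagger\rangle\bigr)^2+\hat{\mathcal R}(x^\dagger)D(x).$$

The estimates (5) do not use flatness, so $\|x_\alpha^\delta-x^\dagger\|=O(\sqrt\delta)$ for $\alpha\sim\delta$. ■

**Remark 5.7.** The operator in Theorem 5.5 has to depend on $\mathcal J$. Indeed, fix a compact operator $A$ and any gauge with unit ball $B$. There are finite sets $K_j\subset B$ with $p_B(A^*w)\le p_{K_j}(A^*w)+4^{-j}\|w\|$ for all $w$. The proof of Proposition 4.1 treats each $\xi$ separately. With these $K_j$, it gives an equivalent gauge for which every sub-gradient in $\operatorname{Ran}A^*$ is flat. ■

## 6 The Characterisation

**Theorem 6.1.** *Let $\mathcal R$ be a gauge with unit ball $B$. The following are equivalent:*

1. *$B$ is compressible.*
2. *For every $\varepsilon>0$ there is a flat gauge whose unit ball lies between $B$ and $B+\varepsilon U$.*
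3. *There are a convex lower semi-continuous functional $\mathcal J\colon X\to(-\infty,+\infty]$, bounded above on $B$, and a positive function $\varphi(\delta)=o(\sqrt\delta)$ with the following property. For every injective compact $A\colon X\to\ell^2$, some reconstruction method has error $O(\varphi(\delta))$ at each $x^\dagger$ with $\partial\mathcal J(x^\dagger)\cap\operatorname{Ran}A^*\ne\emptyset$.*

*If $B$ is compact, or solid with respect to an orthonormal basis, these are also equivalent to:*

4. *For every $\varepsilon>0$ there is a flat gauge $\tilde{\mathcal R}$ with $\tilde{\mathcal R}\le\mathcal R\le(1+\varepsilon)\tilde{\mathcal R}$.*

*Proof.* Corollary 4.2 shows that 1 implies 2. Each of 2 and 4 implies 3, with $\mathcal J$ the flat gauge and $\varphi(\delta)=\delta$, by Proposition 2.3. Theorem 5.5 shows that 3 implies 1.

Finally, if $B$ is compact, or solid and compressible, there are $K_j\in\mathcal K$ with $K_j\subset B\subset K_j+j^{-1}U$. In the solid case this is Lemma 3.3. Proposition 4.1 with $W=\operatorname{span}\bigcup_jK_j$ then gives 4. □

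**Remark 6.2.** Let $B$ be solid, and consider the rates that (2) and injectivity guarantee for gauges equivalent to $\mathcal R$. Either one of these gauges gives $\mathcal R(x_\alpha^\delta-x^\dagger)=O(\delta)$, or the best exponent in the norm of $X$ is exactly $1/2$. The $\ell^q$-norms with $1\le q<2$ are of the first kind, a fact closely related to the renormings in [3]. The $\ell^2$-norm is of the second kind. ■

**Remark 6.3.** If the unit ball $B$ of a gauge has only countably many extreme points, the second enlargement in Proposition 4.1 applies directly, with $B'=B$ and $W$ their span. So statement 4 holds, and $B$ is compressible. For Hilbert spaces, this extends the theorem of Lindenstrauss and Phelps [17] that the unit ball of an infinite dimensional reflexive space has uncountably many extreme points. ■

The passage to a nearby functional cannot be avoided, even for the class treated in [11, Section 4].

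**Example 6.4.** On $\ell^2(\mathbb N_0)$, let

$$\mathcal R(x):=\sum_{n\ge0}\bigl(|x_n|+|x_n-2x_{n+1}|\bigr).$$

This gauge is equivalent to the $\ell^1$-norm, so its unit ball is compressible. Dropping the absolute values gives $\mathcal R(x)\ge2x_0$. Equality holds at all the points $x^\omega:=((1+\omega_n)4^{-n})_n$ with $\omega\in\{0,1\}^{\mathbb N_0}$. Thus $2e_0$ is a sub-gradient at each $x^\omega$, and these points satisfy (2) for every injective diagonal operator $A=\operatorname{diag}(\sigma_n)$.

Let $\varphi$ be any positive function with $\varphi(\delta)\to0$, and choose $\sigma_n\downarrow0$ with $n\varphi(2\sigma_n)\le4^{-n}$. All $x^\omega$ with given $\omega_0,\dots,\omega_{n-1}$ admit a common datum at the noise level $2\sigma_n$. For any method, we can therefore choose the letters $\omega_n$ successively such that

$$\operatorname{err}(\mathcal M,x^\omega,2\sigma_n)\ge4^{-n}/2\ge n\varphi(2\sigma_n)/2.$$

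Hence (2) and injectivity guarantee no rate at all for $\mathcal R$. In particular, the square summable source element required in [11, Thm. 4.4] cannot be replaced by condition (2). ■

## 7 Group Sparsity with Infinite Groups

Let $X=\ell^2(\Sigma)$ with $\Sigma$ countably infinite. Let $\pi(\lambda)\subset\Sigma$, $\lambda\in\mathbb N$, be groups of indices, which may overlap and may be empty or infinite. We assume that each index lies in at least one and in only finitely many groups. Then

$$\mathcal R(x):=\sum_\lambda\|P_{\pi(\lambda)}x\|$$

is a gauge. Linear rates are proved in [11, Prop. 6.1] for finite groups, and [11, Rem. 6.2] suggests that finiteness is dispensable. The next result shows exactly when it is. Call two indices *equivalent* if they lie in the same groups.

**Proposition 7.1.** *If all equivalence classes are finite, then $\mathcal R$ is flat. Otherwise its unit ball is not compressible, and Theorem 5.5 applies to $\mathcal R$ and to every equivalent gauge.*

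*Proof.* If an infinite class $\Sigma'$ lies in exactly $m$ groups, then $\mathcal R=m\|\cdot\|$ on $\ell^2(\Sigma')$, and Lemma 3.4 applies.

Now let all classes be finite. The set $\Sigma_n$ of indices that lie in no group $\pi(\lambda)$ with $\lambda>n$ is finite, and these sets increase to $\Sigma$. Given $\xi\in\partial\mathcal R(0)$, choose $n$ with $\|\xi-P_{\Sigma_n}\xi\|\le1/2$, and put $V:=\ell^2(\Sigma_n)$.

For $x\in\operatorname{Dom}\mathcal R$, write $x':=P_{\Sigma_n}x$, $x'':=x-x'$ and $t:=\sum_{\lambda>n}\|P_{\pi(\lambda)}x\|$. Then

$$\mathcal R(x')+t\le\mathcal R(x),\qquad\|x''\|\le t,\qquad\mathcal R(x'')\le(n+1)t.$$

With $c:=1/(2n+2)$ and $\zeta\in\partial\mathcal R(0)\cap V^\perp$, we obtain

$$\langle\xi+c\zeta,x\rangle\le\mathcal R(x')+\tfrac12\|x''\|+c\,\mathcal R(x'')\le\mathcal R(x).$$

This is (4). □

The first case includes hierarchical sparsity in the sense of [24] on an infinite rooted tree, where each node forms a group together with all its descendants. The groups are then typically infinite, but every class is a singleton.

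## 8 Continuous Total Variation Regularisation

On $X=L^2(\mathbb R^2)$, the total variation $\operatorname{TV}$ is a gauge by the Sobolev inequality. Its unit ball is not compact, so we verify (6) directly. For the standard facts about functions of bounded variation used below, see [1]. Let $W$ be the linear span of the indicator functions of simple polygons with rational vertices.

**Proposition 8.1.** *For every $\varepsilon>0$ there is a flat gauge $\tilde{\mathcal R}$ with $\tilde{\mathcal R}\le\operatorname{TV}\le(1+\varepsilon)\tilde{\mathcal R}$ and the following properties. Every Tikhonov minimiser for $\tilde{\mathcal R}$ lies in $W$. For every injective $A$, every $u^\dagger\in W$ and $\alpha\sim\delta$, these minimisers satisfy*

$$\operatorname{TV}(u_\alpha^\delta-u^\dagger)=O(\delta).$$

*Proof.* Let $B$ be the unit ball of $\operatorname{TV}$. Let $\mathcal A\subset B\cap W$ consist of the functions $\mathbf 1_E/\operatorname{Per}(E)$, where $E$ is a simple polygon with rational vertices.

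We first show that $p_B=p_{\mathcal A}$. By polygonal approximation, $|\int_E\xi|\le p_{\mathcal A}(\xi)\operatorname{Per}(E)$ whenever $E$ is the interior of a smooth Jordan curve. Let $u\in C_c^\infty(\mathbb R^2)$. By Sard's theorem, for almost every $t>0$ the sets $\{\pm u>t\}$ are bounded by finitely many disjoint smooth Jordan curves. Their indicator functions are signed sums of those of the interiors of these curves. The coarea formula therefore gives

$$|\langle\xi,u\rangle|\le p_{\mathcal A}(\xi)\operatorname{TV}(u).$$

This inequality extends to all $u\in\operatorname{Dom}\operatorname{TV}$ by cut-off and mollification. Here we use that a smooth cut-off at radius $R$ increases the total variation by at most a constant times $\|u\|_{L^2(|x|>R)}$. Thus $p_B=p_{\mathcal A}$.

The unitary operators $T_{j,k}u:=2^ju(2^j\cdot-k)$, with $j\in\mathbb Z$ and $k\in\mathbb Z^2$, map $\mathcal A$ onto itself. Let $\mathcal A_0\subset\mathcal A$ correspond to the polygons $E\subset[-1,2]^2$ with $1\le\operatorname{Per}(E)<2$. The diameter of a simple polygon is at most half its perimeter, so $\mathcal A=\bigcup_{j,k}T_{j,k}\mathcal A_0$.

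The functions in $\mathcal A_0$ have a common compact support and are bounded in $L^\infty$ and in $BV$. Hence $\mathcal A_0$ is precompact in $L^2$. Given $\eta>0$, choose a finite $\eta$-net $F\subset\mathcal A_0$ and put

$$K:=\{0\}\cup\bigcup_{j,k}T_{j,k}F.$$

For bounded, compactly supported $u$ and $v$, we have $|\langle T_{j,k}u,v\rangle|\le C2^{-|j|}$. For fixed $j$, this product vanishes for all but finitely many $k$. So the family $(T_{j,k}u)_{j,k}$ is weakly null, and $K\in\mathcal K$. As $\mathcal A\subset K+\eta U$, condition (6) holds.

Take $\tilde{\mathcal R}$ from Proposition 4.1. The data term in (1) is convex and continuous, so $\tilde{\mathcal R}$ has a sub-gradient at each minimiser. Hence the minimisers lie in $W$. The rate follows from case 2 of Proposition 2.3. □

**Remark 8.2.** The construction has to break translation invariance. Suppose that a translation invariant gauge has a sub-gradient $\xi$ at $u^\dagger=\mathbf 1_E$ for a simple polygon $E$, and take $A=\operatorname{Id}$ and $\alpha=\delta/\|\xi\|$. The translate $\tau_hu^\dagger$ is the minimiser for the datum $\tau_h(u^\dagger+\alpha\xi/2)$, whose error is at most $\delta$ for small $h$. However, $\operatorname{TV}(\tau_hu^\dagger-u^\dagger)=2\operatorname{Per}(E)$ for almost every $h$. ■

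## 9 Conclusion

For gauges on a separable Hilbert space, and up to small enlargements of the unit ball, the mechanism of [11] is as general as possible. Whenever some convex lower semi-continuous functional bounded above on the ball turns the range condition and injectivity into a fixed rate $o(\sqrt\delta)$, a nearby gauge satisfies the hypothesis of [11] at every sub-gradient and gives the linear rate. This happens exactly for compressible balls.

We have not decided whether the enlargement can be made by a factor $1+\varepsilon$ for every compressible ball. This is proved here under condition (6), which covers compact balls, compressible solid balls and the planar total variation. The modified functionals establish what is possible in principle, and we make no claim about the size of the constants or the cost of minimising them.
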